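# Capacity Regions of Finite-Field Z-Interference Channels with an Unknown Cross Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Goldsmith found the capacity region of a class of Z-interference channels that includes those with modulo-additive interference. We ask what the region becomes when the cross link is a fixed member of this class that the transmitters do not know. In our model the cross link is a noiseless linear form over $\mathbb F_q$ in the $N$ inputs of the interfering transmitter, and it is known to the receiver that it disturbs. The direct link of that transmitter is any discrete memoryless channel from one of the inputs whose capacity $C_1$ is achieved by the uniform distribution.

For every uncertainty set, we show that the capacity region is $R_1\le C_1$, $R_2+\sigma R_1\le\log q$, where $\sigma$ is an entropy exponent of Kakeya type. We then evaluate $\sigma$ exactly for two families. If the gains are $(1,t,\dots,t^{N-1})$ with $t\neq0$ unknown, and $N\le q$ is a power of the characteristic, then $\sigma=1-\log N/\log q$. If $q$ is even and the $N\ge2$ gains are arbitrary nonzero unknowns, then $\sigma=1-1/\log_2q$. The optimal codes use subspace polynomials. The converse is a Rényi entropy inequality, proved by counting the zeros of a determinant. For the first family with $N<q$ and an erasure direct link, we also find the capacity region under block fading for every coherence time up to $q$.

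## 1 Introduction

In a Z-interference channel, two transmitter-receiver pairs share a medium and only the second pair suffers interference. The standard achievable region is that of Han and Kobayashi [2], which is not optimal in general [3]. Liu and Goldsmith [1] identified a class for which it is optimal. Their main example adds the interference to the second user's signal modulo $q$. Their converse single-letterizes the difference between two output entropies by the identity of Körner and Marton [4].

That theorem assumes that the transmitters know the law of the cross link. It covers fast fading, because an i.i.d. state known at the receiver can be included in the output. It does not cover a state that is unknown and stays fixed. One codebook must then produce little interference in all states at once. The converse has to compare one entropy with many others, and the identity of [4] handles only two.

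Results on such uncertainty are mostly approximate, or restricted to few states. The finite-state compound Gaussian interference channel is solved to within one bit [5]. For compound multi-antenna broadcast channels, degrees of freedom are studied in [6, 7], and aligned image sets give converses for gains with bounded densities [8]. Bandemer and El Gamal [9] solved the related problem of communication under one disturbance constraint. For two constraints and deterministic channels, they gave bounds that meet in special cases. Alignment over subfields, with known gains, appears in [10, 11].

In this paper, we study the additive channel of [1] over a finite field, with an interfering transmitter that has $N$ antennas and does not know their gains to the other receiver. We assume a noiseless cross link, and a direct link for which the uniform input is optimal. We first show that the capacity region is a trapezoid for every uncertainty set. For two antennas, its slope is the reciprocal of a sum-difference exponent in the sense of Katz and Tao [12, 14], taken in positive characteristic.

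Our main result is the exact slope for a uniform linear array, when the direction of the second receiver is unknown and $N\le q$ is a power of the characteristic. If the first user sends at the full rate of $\log_2q$ bits over a noiseless link, the second user can send exactly $\log_2N$ bits. Precoding that is linear over $\mathbb F_q$ leaves it at most $\frac{N-1}{q-1}\log_2q$ bits. With an erasure direct link, the capacity region can be strictly larger than under fast fading, and strictly larger than the Han–Kobayashi region with one common layer.

The tools come from work on the finite-field Kakeya problem, starting with Dvir [15]. The method of multiplicities gives bounds for Kakeya sets and for curve mergers [16]; see also [17, 18]. Maximal inequalities for lines and curves were proved in [19]. Dhar [20] obtained almost sharp constants for lines, and noted that [18] would improve them further. The closest entropy inequality is due to Green and Ruzsa [13, Theorem 1.3], who showed that the sum-difference exponent for all slopes in $\mathbb F_p$ is $1+O(1/\log p)$. We borrow their use of random projections and translates.

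A capacity theorem needs the exact exponent. We obtain it from an inequality that, for the arrays above, is attained at every block length. The proof combines multiplicities with the determinant method of [21, 22]. The matching codes use subspace polynomials, which are familiar from list decoding [23]. Polynomials of the same form serve as check polynomials in the repair of Reed–Solomon codes [24, 25]. We know of no earlier exact capacity region for an interference channel whose converse uses the polynomial method.

Section 2 gives the model. Sections 3 and 4 give the upper bounds and the achievable rates, and Section 5 combines them. Section 6 compares the result with linear precoding, Han–Kobayashi coding and block fading. Section 7 concludes, and the longer proofs are in Section 8.

## 2 System Model

Let $\mathbb F$ be the field with $q$ elements and characteristic $p$. From now on logarithms have base $q$, so one field symbol per channel use is rate $1$.

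Transmitter 1 has $N=d+1\ge2$ antennas and sends $X_1=(A_0,\dots,A_d)\in\mathbb F^N$. Transmitter 2 sends $X_2\in\mathbb F$. Receiver 1 observes $A_0$ through a discrete memoryless channel $V_1$ of capacity $C_1$. Receiver 2 observes

$$Y_2=X_2+h\cdot A,\qquad h\cdot A=\sum_{j=0}^d h_jA_j. \tag{1}$$

The vector $h$ belongs to a given nonempty set $\mathcal H\subseteq\mathbb F^N$ and is constant during transmission. Decoder 2 may depend on $h$, but the encoders may not. The messages $W_1,W_2$ are independent and uniform. A rate pair is achievable if the average error probabilities of both receivers tend to zero for every $h\in\mathcal H$. The capacity region is the closure of the set of achievable pairs.

We use the notation $h\cdot A$ also when each $A_j$ is a vector in $\mathbb F^n$. Define

$$\sigma(\mathcal H)=\inf\ \max_{h\in\mathcal H}\frac{H(h\cdot A)}{H(A_0)}, \tag{2}$$

where the infimum is over all $n$ and all random $A\in(\mathbb F^n)^N$ with $H(A_0)>0$. Taking $A_1=\dots=A_d=0$ shows that $0\le\sigma\le1$.

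We call $\mathcal H$ an *array set* if

$$\mathcal H=\{(1,t,\dots,t^d):t\in\mathcal T\}$$

for some $\mathcal T\subseteq\mathbb F^*$. We then identify $A$ with the polynomial $A(z)=\sum_jA_jz^j$. Receiver 1 lies in direction $0$ and observes $A(0)$ through $V_1$. Receiver 2 lies in an unknown direction $t\in\mathcal T$ and is disturbed by $A(t)$. For an array set, put

$$K=|\mathcal T|,\qquad M=1+\frac{d(q-1)}{K}. \tag{3}$$

Our exact results use the following conditions.

**Condition A.** The uniform input distribution achieves the capacity of $V_1$.

**Condition B.** $\mathcal H$ is an array set, $\mathcal T$ is a coset of the subgroup of index $e$ in $\mathbb F^*$, and $M=1+de$ is a power of $p$ with $M\le q$.

Condition A holds for erasure channels and for all additive noise channels. Here are two examples of Condition B.

1. Nothing is known about the direction except that $t\ne0$, and $N\le q$ is a power of $p$. Then $e=1$ and $M=N$.
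2. There are two antennas, $q=s^k$, and the norm of $t\neq 0$ over $\mathbb F_s$ is known. Then $e=s-1$ and $M=s$. For $k=2$, this is the finite analogue of a gain with known magnitude and unknown phase.

We also recall the result of [1], which we use in Section 6. Consider a discrete memoryless Z-interference channel with the following two properties.

- For every $n$ and every law of $X_1^n$, the entropy $H(Y_2^n|X_2^n=x_2^n)$ does not depend on $x_2^n$.
- One law of $X_2$ makes $H(Y_2)$ equal to its maximum $\tau$ over independent inputs, for every law of $X_1$.

Then the capacity region is the union, over the laws of $(U,X_1)$ and with that law of $X_2$, of

$$\begin{aligned}
R_1&\le I(X_1;Y_1|U)+\min\{I(U;Y_1),\,I(U;Y_2|X_2)\},\\
R_2&\le\tau-H(Y_2|X_2,U),\\
R_1+R_2&\le I(X_1;Y_1|U)+\tau-H(Y_2|X_2,U).
\end{aligned}\tag{4}$$

For each fixed $h$, channel (1) has both properties, with $\tau=1$. Moreover, for an array set with $t$ known, the choice $A(z)=A_0(1-z/t)$ removes the interference. Any loss from the rectangle $[0,C_1]\times[0,1]$ is then due to the uncertainty alone.

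## 3 Capacity Region Upper Bounds

The converse rests on the following inequality, which we prove in Section 8.1.

**Theorem 1.** *Let $A(z)$ be a random polynomial of degree at most $d$ with coefficients in $\mathbb F^n$, and let $r=1+1/n$. For every nonempty $\mathcal T\subseteq\mathbb F^*$, with $K$ and $M$ as in (3),*

$$\frac1K\sum_{t\in\mathcal T}\ \sum_{y\in\mathbb F^n}\Pr[A(t)=y]^r\ \le\ M\sum_{b\in\mathbb F^n}\Pr[A(0)=b]^r. \tag{5}$$

For $n=1$, this follows from the fact that two distinct polynomials of degree at most $d$ agree in at most $d$ points. The content of the theorem is that the constant does not change with $n$, provided the Rényi order is $1+1/n$.

To pass to Shannon entropy, we reduce to uniform $A_0$. A *precoder of length $m$* is a map $f=(f_0,\dots,f_d):\mathbb F^m\to(\mathbb F^m)^N$ with $f_0(b)=b$. For array sets we write $f_b(z)=\sum_jf_j(b)z^j$.

**Lemma 1.** *Let $A\in(\mathbb F^n)^N$ be random with $H(A_0)>0$, and put $\rho_h=H(h\cdot A)/H(A_0)$. For every $\eta>0$ there is a precoder $f$, of some length $m$, such that $h\cdot f$ takes at most $q^{m(\rho_h+\eta)}$ values for every $h\in\mathcal H$.*

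The proof, in Section 8.2, follows the reduction in [13].

**Theorem 2.** *Let $\mathcal T\subseteq\mathbb F^*$ be nonempty. For every $n$ and every random polynomial $A(z)$ of degree at most $d$ with coefficients in $\mathbb F^n$,*

$$\frac1K\sum_{t\in\mathcal T}H(A(t))\ \ge\ (1-\log M)\,H(A(0)). \tag{6}$$

*In particular, $\sigma\ge1-\log M$ for every array set.*

*Proof.* We may assume $H(A(0))>0$. Put $\rho_t=H(A(t))/H(A(0))$, and take $f$ and $m$ from Lemma 1. Apply Theorem 1, in dimension $m$, to $f_B(z)$ with $B$ uniform on $\mathbb F^m$.

The sum on the right of (5) equals $1/q$. By convexity, a distribution $P$ on at most $J$ points satisfies $\sum_yP(y)^{1+1/m}\ge J^{-1/m}$. Hence

$$\frac1K\sum_{t\in\mathcal T}q^{-\rho_t-\eta}\le\frac Mq.$$

Let $\eta\to0$ and use the arithmetic-geometric mean inequality. This gives $\frac1K\sum_t\rho_t\ge1-\log M$. ∎

**Theorem 3.** *For every $\mathcal H$ and $V_1$, achievable rate pairs satisfy $R_1\le C_1$ and $R_2+\sigma(\mathcal H)R_1\le1$.*

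*Proof.* The first bound is the point-to-point converse. Let $A\in(\mathbb F^n)^N$ be the codeword of Transmitter 1. Fano's inequality gives $nR_1\le H(A_0)+o(n)$. For each $h$, it also gives

$$nR_2\le H(Y_2^n)-H(Y_2^n|X_2^n)+o(n)\le n-H(h\cdot A)+o(n).$$

By (2), some $h\in\mathcal H$ satisfies $H(h\cdot A)\ge\sigma H(A_0)$. ∎

## 4 Achievable Rates

Transmitter 1 first precodes its message. It then applies the same linear error-correcting code on every antenna. The code commutes with the cross link, so it does not enlarge the set of interference sequences.

**Theorem 4.** *Let $I_u$ be the mutual information of $V_1$ under the uniform input. For every $\mathcal H$, all nonnegative pairs with $R_1\le I_u$ and $R_2+\sigma(\mathcal H)R_1\le1$ lie in the capacity region.*

*Proof.* The case $R_1=0$ is immediate. It therefore suffices to treat $0<R_1<I_u$ and $R_2<1-(\sigma+\eta)R_1$ with $\eta>0$.

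By (2) and Lemma 1, there is a precoder of some length $m$ for which every $h\cdot f$ takes at most $q^{m(\sigma+\eta)}$ values. For block length $n$, put $\ell=m\lceil nR_1/m\rceil$. Applying the precoder to consecutive groups of $m$ symbols gives a precoder of length $\ell$, again denoted by $f$. Every $h\cdot f$ now takes at most $q^{\ell(\sigma+\eta)}$ values.

Choose $G\in\mathbb F^{n\times\ell}$ and $c\in\mathbb F^n$ uniformly and independently. To send $w\in\mathbb F^\ell$, Transmitter 1 uses

$$A_0=Gw+c,\qquad A_j=Gf_j(w)\quad(1\le j\le d).$$

The words $Gw+c$ are uniform and pairwise independent. The random coding bound requires no more than this [26, Section 6.2], so the expected error probability at Receiver 1 tends to zero.

In state $h$, the interference lies in the set

$$\mathcal J_h=\{G(h\cdot f(w))+h_0c:\ w\in\mathbb F^\ell\},\qquad|\mathcal J_h|\le q^{\ell(\sigma+\eta)}.$$

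Give Transmitter 2 independent uniform codewords $x_2^n(w_2)$. Receiver 2 looks for the unique $w_2$ such that $Y_2^n-x_2^n(w_2)\in\mathcal J_h$. The true message passes this test, and each other message passes with probability $|\mathcal J_h|q^{-n}$.

The expected error probabilities at Receiver 2, summed over all states, are thus at most $|\mathcal H|\,q^{nR_2+\ell(\sigma+\eta)-n}$, which tends to zero. Hence some sequence of codes is good for both receivers and all states. ∎

Under Condition B, a precoder of length one meets the bound of Theorem 2.

**Lemma 2.** *Under Condition B, there is a precoder of length one such that $b\mapsto f_b(t)$ is $M$-to-one on $\mathbb F$ for every $t\in\mathcal T$.*

*Proof.* Let $\mu_e\subseteq\mathbb F^*$ be the group of $e$-th roots of unity, and let $\mathbb F_s$ be the subfield that it generates. Then $s$ is the least power $p^i$, $i\ge1$, with $p^i\equiv1\pmod e$. Both $M$ and $q$ are powers of $p$ congruent to $1$ modulo $e$, so both are powers of $s$. Hence $\mathbb F$ has an $\mathbb F_s$-subspace $\Omega$ with $M$ elements.

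The set $\Omega\setminus\{0\}$ is a union of $d$ cosets $\omega_1\mu_e,\dots,\omega_d\mu_e$. Therefore

$$\Lambda(x):=x\prod_{\omega\in\Omega\setminus\{0\}}\Big(1-\frac x\omega\Big)=x\prod_{i=1}^d\Big(1-\frac{x^e}{\omega_i^e}\Big).$$

The polynomial $\Lambda$ is a nonzero multiple of $\prod_{\omega\in\Omega}(x-\omega)$, so it is constant on cosets of $\Omega$. Since its degree is $M$, it is exactly $M$-to-one on $\mathbb F$.

Write $\mathcal T=\{t_0u^e:u\in\mathbb F^*\}$ and define

$$f_b(z)=b\prod_{i=1}^d\Big(1-\frac{z\,b^e}{t_0\,\omega_i^e}\Big). \tag{7}$$

This has degree at most $d$ in $z$, and $f_b(0)=b$. At $t=t_0u^e$ it equals $\Lambda(ub)/u$, which is $M$-to-one in $b$. ∎

The precoder (7) steers its nulls in directions that depend on the data. For even $q$, two antennas and $\mathcal T=\mathbb F^*$, it can be taken to be $f_b(z)=b+zb^2$. In state $t$, the symbols $b$ and $b+1/t$ then cause the same interference.

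Applying (7) to each coordinate of a uniform vector in $\mathbb F^n$ makes both sides of (5) equal to $M/q$. Thus, under Condition B, the constant in Theorem 1 is attained for every $n$.

## 5 Capacity Regions

**Theorem 5.** *Under Condition A, the capacity region is the set of nonnegative pairs with*

$$R_1\le C_1,\qquad R_2+\sigma(\mathcal H)R_1\le1. \tag{8}$$

*The slope has the following values.*

*(a) Under Condition B, $\sigma=1-\log M$. In particular, $\sigma=1-\log N$ if $\mathcal T=\mathbb F^*$ and $N\le q$ is a power of $p$.*

*(b) If $q$ is even and $\mathcal H=(\mathbb F^*)^N$, then $\sigma=1-\log2$ for every $N\ge2$.*

*Proof.* Region (8) follows from Theorems 3 and 4.

For (a), Theorem 2 gives $\sigma\ge1-\log M$. Lemma 2 with a uniform symbol $b$ gives the reverse inequality.

For (b), the states $(1,t,\dots,t)$ with $t\in\mathbb F^*$ produce the interference $A_0+t(A_1+\dots+A_d)$. Theorem 2, for polynomials of degree one, gives $\sigma\ge1-\log2$. Conversely, take $A=(b,b^2,0,\dots,0)$ with $b$ uniform. Then $h\cdot A=h_0b+h_1b^2$ is two-to-one in $b$ for every $h\in\mathcal H$. ∎

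Parts (a) and (b) show the value of knowing the array geometry. Suppose that $q$ is even, $N\le q$ is a power of two, and $R_1=C_1=1$. With known geometry, each doubling of $N$ gives the second user one more bit. Without it, the second user gets one bit however large $N$ is.

For two antennas, $A(t)=t(A_1+t^{-1}A_0)$, so part (a) also evaluates a sum-difference exponent. Let $q=2^k$ with $k\ge2$. For finitely supported random vectors $X,Y$ over $\mathbb F$,

$$H(Y)\le\frac k{k-1}\,\max_{u\in\mathbb F^*}H(X+uY),$$

and the constant cannot be reduced.

For other numbers of antennas, the bounds remain close in the following cases.

**Corollary 1.** *Consider the array set with $\mathcal T=\mathbb F^*$ and $N\le q$. Then*

$$\log N-\log p<1-\sigma\le\log N.$$

*If $N$ divides $q-1$, then $1-\sigma\ge(1-1/q)\log N$.*

*Proof.* The upper bound is Theorem 2. For the first lower bound, let $N'$ be the largest power of $p$ not exceeding $N$, and use only the first $N'$ antennas. This gives $1-\sigma\ge\log N'$, by Lemma 2 if $N'>1$ and trivially otherwise.

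For the second, take $f_b(z)=((1+zb)^N-1)/(Nz)$ with $b$ uniform. For $t\ne0$, the symbol $1+tb$ is uniform. The map $x\mapsto x^N$ is $N$-to-one on $\mathbb F^*$, so $H(f_b(t))=1-(1-1/q)\log N$. ∎

The same argument solves a compound broadcast channel.

**Corollary 2.** *Assume Conditions A and B. Remove Transmitter 2 and let the array carry both messages, so that $Y_2=A(t)$. The capacity region is again (8), with $\sigma=1-\log M$.*

*Proof.* Fano's inequality gives $R_1\le C_1$ and

$$nR_1\le H(A(0)|W_2)+o(n),\qquad nR_2\le n-H(A(t)|W_2)+o(n).$$

Average the last bound over $t$, and apply (6) for each value of $W_2$. For achievability, add $zX_2^n$ to the codeword $A(z)$ of Theorem 4. Receiver 1 is unaffected, and Receiver 2 divides its output by $t$ and decodes as before. ∎

## 6 Comparison with Other Schemes and with Block Fading

Throughout this section we assume Condition B with $M<q$, so that $0<\sigma=1-\log M<1$.

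**Linear precoding.** Suppose that Transmitter 1 sends $A(z)=G(z)w+c(z)$, where $w$ is uniform on $\mathbb F^\ell$, and $G(z)$ and $c(z)$ are fixed and have degree at most $d$. Reliable decoding requires $G(0)$ to have rank $\ell$. Some $\ell\times\ell$ minor of $G(z)$ is then a nonzero polynomial of degree at most $d\ell$. It vanishes at $t$ to order at least $\ell-\operatorname{rank}G(t)$. Hence $\operatorname{rank}G(t)\ge(1-d/K)\ell$ for some $t\in\mathcal T$, and the proof of Theorem 3 gives

$$R_2+(1-d/K)R_1\le1.$$

The table compares this bound with capacity for $q=256$, $\mathcal T=\mathbb F^*$, and a noiseless direct link carrying 8 bits per use.

| $N$ | Bound on $R_2$ for $\mathbb F$-linear precoding (bits) | Largest achievable $R_2$ (bits) |
|---|---|---|
| 2 | $8/255$ | 1 |
| 4 | $24/255$ | 2 |
| 16 | $120/255$ | 4 |

**Han–Kobayashi coding.** Now let $V_1$ be an erasure channel with erasure probability $\epsilon<1$. By Theorem 5, the sum capacity is

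$$1+(1-\epsilon)\log M. \tag{9}$$

The direct extension of [1] imposes the Han–Kobayashi inequalities for every $t$, with one common-layer variable $U$ and one time-sharing variable $Q$. Its sum-rate inequality reads

$$\begin{aligned}R_1+R_2&\le I(X_1;Y_1|U,Q)+I(U,X_2;Y_2|Q)\\&\le(1-\epsilon)H(A(0)|U,Q)+1-H(A(t)|U,Q).\end{aligned}$$

Averaging over $t$ and using (6) gives

$$R_1+R_2\le1+(\log M-\epsilon)H(A(0)|U,Q).$$

If $\epsilon\ge\log M$, this scheme has sum rate at most $1$, which Transmitter 2 achieves alone. It is therefore strictly suboptimal. This bound does not cover schemes in which the decoded layer depends on $t$.

**Block fading.** Finally, let $t$ be constant over blocks of $L$ channel uses, and independent and uniform on $\mathcal T$ from block to block. As before, only Receiver 2 knows it. Define

$$\psi(x)=\mathbb E\min(x,Z),\qquad Z\sim\mathrm{Binomial}(L,1-\epsilon).$$

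**Theorem 6.** *Assume Condition B with $M<q$, an erasure direct link with erasure probability $\epsilon$, and $L\le q$. The block-fading capacity region is the union over $x\in[0,L]$ of the nonnegative pairs with*

$$R_1\le1-\epsilon,\qquad R_2\le1-\frac{\sigma x}L,\qquad R_1+R_2\le1+\frac{\psi(x)-\sigma x}L. \tag{10}$$

The proof is in Section 8.3. The function $\psi$ is concave, with $\psi(0)=0$ and initial slope $1-\epsilon^L$. So the block-fading sum capacity exceeds $1$ if and only if $\epsilon^L<\log M$.

Adding the last two inequalities in (10), with weights $1-\sigma$ and $\sigma$, gives

$$R_2+\sigma R_1\le1-\frac{\sigma\,(x-\psi(x))}L.$$

Thus (10) is contained in (8). For $\epsilon=0$ we have $\psi(x)=x$, and the two regions coincide. For $0<\epsilon<1$ we have $\psi(x)<x$ whenever $x>0$, while $x=0$ gives sum rate at most $1$. The sum rate (9) is then not attained, and the containment is strict.

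For example, take $q=256$, $N=2$, $\mathcal T=\mathbb F^*$ and $\epsilon=1/2$. The sum capacity is 8 bits for $L\le3$, it is 8.125 bits for $L=4$, and it is 8.5 bits when the state never changes.

## 7 Conclusions

We have studied the additive Z-interference channel of [1] over a finite field, with a noiseless linear cross link that is unknown to the transmitters. When the uniform input is optimal for the direct link, the capacity region is a trapezoid. We found its slope exactly for arrays satisfying Condition B, and for arbitrary nonzero gains in characteristic two. In these cases a symbolwise subspace polynomial followed by a linear code is optimal.

We have not evaluated the slope for all uncertainty sets. For $\mathcal H=\{(t,1):t\in\mathbb F\}$, a precoder is a choice of one line in every non-horizontal direction of $\mathbb F^{m+1}$, and the interference sets are the horizontal slices of the union of these lines. A general formula would therefore include a Kakeya problem for fixed $q$ and growing dimension [17]. Noisy cross links also remain open.

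## 8 Appendix

### 8.1 Proof of Theorem 1

**Reduction to weights.** For each $b\in\mathbb F^n$, let $f_b(z)\in\mathbb F[z]^n$ have degree at most $d$ and satisfy $f_b(0)=b$. Given weights $w_b\ge0$, put

$$w_t(y)=\sum_{b:\,f_b(t)=y}w_b.$$

We will prove that

$$\sum_{t\in\mathcal T}\sum_yw_t(y)^r\le\big(K+d(q-1)\big)\sum_bw_b^r. \tag{11}$$

This implies the theorem. Take $w_b=\Pr[A(0)=b]$, and draw each $f_b$ from the conditional law of $A$ given $A(0)=b$. If $w_b=0$, take $f_b(z)=b$. Then $\Pr[A(t)=y]=\mathbb E\,w_t(y)$, and (5) follows from (11) by Jensen's inequality.

By continuity and homogeneity, it suffices to prove (11) for positive integer weights.

**The determinant.** List the multi-indices in $\mathbb Z_{\ge0}^n$ as $\alpha_1,\alpha_2,\dots$ in nondecreasing order of total degree $|\alpha|$. Put

$$\varphi(\nu)=|\alpha_1|+\dots+|\alpha_\nu|,\qquad\varphi(0)=0.$$

The degrees of any $\nu$ distinct multi-indices sum to at least $\varphi(\nu)$. There are $\binom{D+n}n$ multi-indices of degree at most $D$, so $|\alpha_\nu|\sim(n!\,\nu)^{1/n}$. Hence

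$$\varphi(\nu)\sim c_n\nu^r\quad(\nu\to\infty),\qquad c_n=(n!)^{1/n}/r. \tag{12}$$

Fix a positive integer $\lambda$ and set

$$\mathcal I=\{(b,\alpha_i):b\in\mathbb F^n,\ 1\le i\le\lambda w_b\},\qquad\Phi=\sum_{(b,\beta)\in\mathcal I}|\beta|=\sum_b\varphi(\lambda w_b).$$

For $(b,\beta)\in\mathcal I$, define

$$Q_{b,\beta}(x)=\prod_{i=1}^n\big(1-(x_i-b_i)^{q-1}\big)\,(x_i-x_i^q)^{\beta_i}.$$

This polynomial has degree $n(q-1)+q|\beta|$.

For a polynomial $Q$, let $Q^{(\beta)}$ be the Hasse derivative, defined by $Q(x+u)=\sum_\beta Q^{(\beta)}(x)u^\beta$. Let $\Delta(z)\in\mathbb F[z]$ be the determinant of the $\mathcal I\times\mathcal I$ matrix whose entry in row $(b,\beta)$ and column $(b',\beta')$ is

$$Q_{b',\beta'}^{(\beta)}\big(f_b(z)\big).$$

**The determinant is nonzero.** For $b_i\in\mathbb F$ we have $(b_i+u_i)-(b_i+u_i)^q=u_i-u_i^q$. Therefore

$$Q_{b',\beta'}(b+u)=\mathbf 1\{b=b'\}\,u^{\beta'}+\text{terms of degree greater than }|\beta'|.$$

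At $z=0$, the matrix entry is thus zero if $|\beta|<|\beta'|$, and equals $\mathbf 1\{(b,\beta)=(b',\beta')\}$ if $|\beta|=|\beta'|$. When the indices are ordered by degree, the matrix is triangular with unit diagonal. So $\Delta(0)=1$.

**Its degree.** A nonzero entry has degree at most $d\,(n(q-1)+q|\beta'|-|\beta|)$ in $z$. Each term of the determinant uses every row and every column once. Hence

$$\deg\Delta\le d(q-1)\big(\Phi+n|\mathcal I|\big). \tag{13}$$

**Its zeros.** Fix $t\in\mathcal T$. Assign row $(b,\beta)$ to the point $y=f_b(t)$. Then exactly $\lambda w_t(y)$ rows are assigned to $y$. For such a row, expansion around $y$ gives

$$Q^{(\beta)}\big(f_b(z)\big)=\sum_{\alpha\ge\beta}\binom\alpha\beta\big(f_b(z)-y\big)^{\alpha-\beta}\,Q^{(\alpha)}(y)$$

for every polynomial $Q$. Every coordinate of $f_b(z)-y$ is divisible by $z-t$. So row $(b,\beta)$ is a finite combination of the constant row vectors

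$$v_{y,\alpha}=\big(Q_{b',\beta'}^{(\alpha)}(y)\big)_{(b',\beta')\in\mathcal I},\qquad\alpha\ge\beta,$$

in which the coefficient of $v_{y,\alpha}$ is divisible by $(z-t)^{|\alpha|-|\beta|}$.

Expand $\Delta$ by multilinearity in the rows. Each term chooses one $\alpha$ for each row. If two rows assigned to the same $y$ choose the same $\alpha$, the term has two equal rows and vanishes. In every other term, the degrees chosen by the rows assigned to $y$ sum to at least $\varphi(\lambda w_t(y))$. The order of vanishing of $\Delta$ at $t$ therefore satisfies

$$\operatorname{ord}_t\Delta\ge\sum_y\varphi\big(\lambda w_t(y)\big)-\Phi. \tag{14}$$

**Conclusion.** Since $\Delta\ne0$, we have $\sum_{t\in\mathcal T}\operatorname{ord}_t\Delta\le\deg\Delta$. With (13) and (14), this gives

$$\sum_{t\in\mathcal T}\sum_y\varphi\big(\lambda w_t(y)\big)\le\big(K+d(q-1)\big)\sum_b\varphi(\lambda w_b)+d(q-1)\,n\lambda\sum_bw_b.$$

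Divide by $c_n\lambda^r$ and let $\lambda\to\infty$. The last term tends to zero because $r>1$, and (12) yields (11). ∎

### 8.2 Proof of Lemma 1

Put $a=H(A_0)$ and fix $0<\delta<a$. Concatenate $\ell$ independent copies of $A$ to form $\tilde A\in(\mathbb F^{n\ell})^N$. Let $\Gamma$ be the set of realizations $g$ such that

$$\Pr[\tilde A_0=g_0]\le q^{-\ell(a-\delta/2)},\qquad\Pr[h\cdot\tilde A=h\cdot g]\ge q^{-\ell(a\rho_h+\delta)}\quad\text{for all }h\in\mathcal H.$$

By the law of large numbers, $\Gamma$ has probability at least $1/2$ for large $\ell$. Put $m=\lfloor\ell(a-\delta)\rfloor$. For large $\ell$, the component $g_0$ then takes at least $q^m$ values on $\Gamma$, while $h\cdot g$ takes at most $q^{\ell(a\rho_h+\delta)}$ values.

Choose a set $\mathcal B$ of $q^m$ values of $g_0$. For a uniformly random linear map $\pi:\mathbb F^{n\ell}\to\mathbb F^m$, the expected number of ordered pairs in $\mathcal B$ with equal images is at most $2q^m$. Fix a map $\pi$ with at most this many pairs. The Cauchy–Schwarz inequality gives $|\pi(\mathcal B)|\ge q^m/2$.

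A uniformly random translate of $\pi(\mathcal B)$ contains any given point with probability at least $1/2$. With $J=\lfloor m\log_2q\rfloor+1$ independent translates, the expected number of uncovered points is less than one. Hence there are $c_1,\dots,c_J$ such that the sets $\pi(\mathcal B)+c_i$ cover $\mathbb F^m$.

For each $b\in\mathbb F^m$, choose $g\in\Gamma$ and $i$ with $b=\pi g_0+c_i$, and set

$$f(b)=(\pi g_0+c_i,\ \pi g_1,\dots,\pi g_d).$$

This is a precoder, and $h\cdot f(b)=\pi(h\cdot g)+h_0c_i$ takes at most $Jq^{\ell(a\rho_h+\delta)}$ values. The logarithm of this bound, divided by $m$, tends to $(a\rho_h+\delta)/(a-\delta)$ as $\ell\to\infty$. Choosing $\delta$ small and then $\ell$ large completes the proof. ∎

### 8.3 Proof of Theorem 6

Treat each block as one channel use. The input $A(z)$ now has coefficients in $\mathbb F^L$, and Receiver 2 observes $Y_2=(T,X_2+S)$, where $T$ is uniform on $\mathcal T$ and $S=A(T)$.

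Given the input sequence of Transmitter 2, the output sequence is a bijective function of the sequence of pairs $(T,S)$. A uniform $X_2$ makes $Y_2$ uniform. So both hypotheses of (4) hold, with $\tau=L+\log K$. The region (4) becomes

$$\begin{aligned}
LR_1&\le I(X_1;Y_1|U)+\min\{I(U;Y_1),\,I(U;S|T)\},\\
LR_2&\le L-H(S|T,U),\\
L(R_1+R_2)&\le I(X_1;Y_1|U)+L-H(S|T,U).
\end{aligned}\tag{15}$$

**Converse.** Given a law of $(U,X_1)$, put $x=H(A(0)|U)\in[0,L]$. Applying (6) for each value of $U$ gives $H(S|T,U)\ge\sigma x$.

For any set of $j$ unerased positions, the entropy given $U$ of those coordinates of $A(0)$ is at most $\min(x,j)$. Averaging over the erasure pattern gives $I(X_1;Y_1|U)\le\psi(x)$.

The first right-hand side in (15) is at most $I(X_1;Y_1)\le L(1-\epsilon)$. Thus (15) implies (10).

**Achievability.** Since $L\le q$, for each $j\in\{0,\dots,L\}$ there is a Vandermonde matrix $G_j\in\mathbb F^{L\times j}$, any $j$ rows of which are linearly independent.

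Fix $x\in[0,L]$. Let $J\in\{\lfloor x\rfloor,\lceil x\rceil\}$ have mean $x$, and, given $J$, let $w$ be uniform on $\mathbb F^J$. Let $D(z)$ be an independent uniform polynomial of degree at most $d$ with coefficients in $\mathbb F^L$. Apply the precoder (7) to each coordinate of $w$, and set

$$A(z)=G_Jf_w(z)+D(z),\qquad U=(J,D).$$

The vector $A(0)$ and every vector $A(t)$ are uniform on $\mathbb F^L$. Hence $I(X_1;Y_1)=L(1-\epsilon)$ and $H(S|T)=L$.

The function $\psi$ is linear between consecutive integers, so $I(X_1;Y_1|U)=\mathbb E\,\psi(J)=\psi(x)$. Since $G_J$ is injective, Lemma 2 gives $H(S|T,U)=\sigma x$.

The last two inequalities of (15) are now those of (10). The first becomes

$$LR_1\le\min\{L(1-\epsilon),\ \psi(x)+L-\sigma x\},$$

and the second term in this minimum is implied by the sum-rate inequality. This proves (10). ∎
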